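# A short proof of consistency for nearest neighbour estimators of Rényi entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nearest neighbour distances yield a standard estimator of the integral $\int f^q$, and hence of the Rényi entropy of a multivariate density $f$. For $0<q<1$, Penrose and Yukich (2011) and Çadirci *et al.* (2025) proved that this estimator is asymptotically unbiased and $L^2$-consistent under moment conditions, using subadditive Euclidean functionals and a general law of large numbers from stochastic geometry. We give a short, self-contained proof based on one volume comparison, the Poisson limit of the multinomial distribution, and dominated convergence. The same argument weakens the hypotheses for $L^2$-consistency and removes the restriction $q>1/2$.

## 1 Introduction

Many goodness-of-fit tests compare an estimate of entropy with the largest value that the entropy can take under given constraints. For a density $f$ on $\mathbb{R}^m$ and $0<q<1$, the *Rényi entropy* is

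$$H_q(f)=\frac{1}{1-q}\log G_q(f),\qquad\text{where}\quad G_q(f)=\int_{\mathbb{R}^m}f^q(x)\,dx. \tag{1}$$

Nearest neighbour estimation of entropy goes back to Kozachenko and Leonenko (1987). Later work on the Shannon case includes Delattre and Fournier (2017), Berrett *et al.* (2019) and Devroye and Györfi (2021). The estimator of $G_q(f)$ studied here is due to Leonenko *et al.* (2008); see also Leonenko and Pronzato (2010). Its consistency under moment conditions is Theorem 2.3 of Penrose and Yukich (2011) and the main theorem (Theorem 6) of Çadirci *et al.* (2025).

These two proofs, the only ones known to us, follow the same plan. A law of large numbers for locally determined functionals (Penrose and Yukich 2003, 2013) reduces the problem to a moment bound. That bound is then obtained from subadditivity over dyadic annuli, a growth estimate on each annulus (Yukich 1998), a summability lemma, and a separate estimate for the largest observation.

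We work instead with the proportion of sample points whose nearest neighbour ball is large. This proportion is an average of indicators, so its convergence follows from an elementary second moment calculation. A single volume comparison bounds it, and replaces all four steps of the earlier moment bound. Apart from textbook probability and integration theory, the only result we quote in the proof is the Lebesgue differentiation theorem.

Section 2 contains the volume comparison. Section 3 states and proves the consistency theorem. Section 4 applies it to tests for the multivariate Student distribution, and Section 5 concludes.

## 2 A packing principle

Write $\mathcal{B}(x,s)$ for the closed Euclidean ball with centre $x$ and radius $s$, and $V_m$ for the volume of $\mathcal{B}(0,1)$. Given $x_1,\dots,x_N\in\mathbb{R}^m$ and an integer $1\le k<N$, let $\rho_i$ be the $k$th smallest of the distances $\|x_i-x_j\|$, $j\ne i$. Thus $\rho_i>s$ if and only if $x_j\in\mathcal{B}(x_i,s)$ for fewer than $k$ indices $j\neq i$.

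Volume comparison is a classical way to bound nearest neighbour distances in a bounded set: see Evans *et al.* (2002), Liitiäinen *et al.* (2008) and Biau and Devroye (2015). Replacing boundedness by a moment condition is familiar from quantization (Pierce 1970) and regression (Kohler *et al.* 2006). The next lemma combines these two ideas in a deterministic inequality.

**Lemma 1** (Packing). For all $r>0$ and $\delta>0$,

$$\operatorname{card}\{i:\rho_i>2\delta\}\le(1+2^mk)\left(\delta^{-r}\sum_{i=1}^N\|x_i\|^r\right)^{\frac{m}{m+r}}. \tag{2}$$

*Proof.* By scaling we may take $\delta=1$. Define $R\geq 0$ by $R^{m+r}=\sum_i\|x_i\|^r$, so that the right-hand side of (2) is $R^m+k(2R)^m$. If $R<1$, all the points lie in $\mathcal{B}(0,1)$ and the left-hand side is zero.

Let $R\ge1$. By the definition of $R$, at most $R^m$ indices satisfy $\|x_i\|>R$. Now consider the indices with $\|x_i\|\le R$ and $\rho_i>2$. The corresponding balls $\mathcal{B}(x_i,1)$ lie in $\mathcal{B}(0,2R)$. No point belongs to $k+1$ of them, since each of their centres would then have $k$ neighbours within distance $2$. Comparing volumes, there are at most $k(2R)^m$ such indices. $\square$

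## 3 Consistent estimation of Rényi entropy

Let $X,X_1,X_2,\dots$ be independent random vectors with density $f$. For $N>k$, let $\rho_1,\dots,\rho_N$ be the distances of Section 2 for the points $X_1,\dots,X_N$. The estimator of Leonenko *et al.* (2008) is

$$\hat G_{N,k,q}=\frac{\gamma}{N}\sum_{i=1}^N\xi_{N,i}^{\,1-q},\qquad\text{where}\quad \xi_{N,i}=(N-1)V_m\rho_i^m\quad\text{and}\quad\gamma=\frac{\Gamma(k)}{\Gamma(k+1-q)}. \tag{3}$$

The entropy is then estimated by $\hat H_{N,k,q}=(1-q)^{-1}\log\hat G_{N,k,q}$.

**Definition 2.** For $r\geq 0$ put $M_r(f)=\mathbb{E}\|X\|^r$. The *critical moment* of $f$ is $r_c(f)=\sup\{r\geq 0:M_r(f)<\infty\}$.

**Theorem 3.** Fix $0<q<1$ and $k\ge1$, and suppose that

$$r_c(f)>\frac{m(1-q)}{q}. \tag{4}$$

1. The integral $G_q(f)$ is finite, and $\mathbb{E}\big|\hat G_{N,k,q}-G_q(f)\big|\to0$ as $N\to\infty$. In particular, $\mathbb{E}\,\hat G_{N,k,q}\to G_q(f)$.

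2. For each $p\ge1$, we have $\mathbb{E}\big|\hat G_{N,k,q}-G_q(f)\big|^p\to0$ if and only if $M_{pm(1-q)}(f)<\infty$.

**Remark 4.** Theorem 3 contains both parts of Theorem 6 of Çadirci *et al.* (2025). Their first part asserts convergence of the means under (4) and $G_q(f)<\infty$. Their second part asserts convergence in $L^2$ when $G_q(f)<\infty$,

$$q>\frac12\qquad\text{and}\qquad r_c(f)>\frac{2m(1-q)}{2q-1}. \tag{5}$$

For $1/2<q<1$ we have

$$\frac{2m(1-q)}{2q-1}>2m(1-q)>\frac{m(1-q)}{q}.$$

Hence (5) implies both (4) and $M_{2m(1-q)}(f)<\infty$, and statement 2 applies with $p=2$. We have not found the criterion in statement 2 in the literature.

**Remark 5.** The threshold in (4) cannot be lowered. For every $0<r<m(1-q)/q$, Penrose and Yukich (2011, Theorem 2.4) construct a density with $r_c(f)=r$, $G_q(f)<\infty$ and $\limsup_N\mathbb{E}\,\hat G_{N,k,q}=\infty$.

*Proof of Theorem 3.* Write $\alpha=1-q$ and $\hat G_N=\hat G_{N,k,q}$. Let $Z$ be independent of $X$ and have the gamma distribution with shape $k$ and scale $1$, so that

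$$\mathbb{P}(Z>\lambda)=\sum_{a=0}^{k-1}e^{-\lambda}\frac{\lambda^a}{a!}\quad(\lambda\geq 0)\qquad\text{and}\qquad\mathbb{E}Z^\alpha=\frac1\gamma. \tag{6}$$

Since $f(X)>0$ almost surely, independence gives $G_q(f)=\gamma\,\mathbb{E}\big[(Z/f(X))^\alpha\big]$. For $t>0$ define

$$F_N(t)=\frac1N\operatorname{card}\{i:\xi_{N,i}>t\}\qquad\text{and}\qquad F(t)=\mathbb{P}\big(Z>tf(X)\big).$$

Expressing moments as integrals of tail probabilities, we have

$$\hat G_N=\gamma\int_0^\infty F_N(t)\,\alpha t^{\alpha-1}\,dt\qquad\text{and}\qquad G_q(f)=\gamma\int_0^\infty F(t)\,\alpha t^{\alpha-1}\,dt. \tag{7}$$

We first show that the integrands converge. The two-point Poisson calculation below is standard; compare Leonenko *et al.* (2008) and Penrose and Yukich (2003). Empirical distribution functions of this kind were studied by Bickel and Breiman (1983).

**Lemma 6.** For every density $f$ and every $t>0$, we have $F_N(t)\to F(t)$ in $L^2$.

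*Proof.* Let $B_N(x)$ be the closed ball with centre $x$ and volume $t/(N-1)$. Then $\xi_{N,i}>t$ if and only if $B_N(X_i)$ contains fewer than $k$ of the other sample points. By the Lebesgue differentiation theorem, the average of $f$ over $B_N(x)$ tends to $f(x)$ for almost every $x$. That is,

$$N\,\mathbb{P}\big(X\in B_N(x)\big)\to tf(x).$$

Fix two distinct points $x,y$ with this property, and put $u=\mathbb{P}(X\in B_N(x))$ and $v=\mathbb{P}(X\in B_N(y))$. For large $N$ the two balls are disjoint, and the probability that they contain exactly $a$ and $b$ of the points $X_3,\dots,X_N$ is

$$\frac{(N-2)!\;u^av^b(1-u-v)^{N-2-a-b}}{a!\,b!\,(N-2-a-b)!}\;\longrightarrow\;e^{-tf(x)}\frac{(tf(x))^a}{a!}\cdot e^{-tf(y)}\frac{(tf(y))^b}{b!}.$$

Summing over $0\le a,b<k$ and using (6), we obtain

$$\mathbb{P}(\xi_{N,1}>t,\ \xi_{N,2}>t\mid X_1=x,\ X_2=y)\to\mathbb{P}\big(Z>tf(x)\big)\,\mathbb{P}\big(Z>tf(y)\big).$$

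By bounded convergence, $\mathbb{P}(\xi_{N,1}>t,\ \xi_{N,2}>t)\to F(t)^2$. The same calculation with one ball gives $\mathbb{E}F_N(t)=\mathbb{P}(\xi_{N,1}>t)\to F(t)$. Finally, by exchangeability,

$$\mathbb{E}\big[F_N(t)^2\big]=\frac1N\,\mathbb{P}(\xi_{N,1}>t)+\frac{N-1}{N}\,\mathbb{P}(\xi_{N,1}>t,\ \xi_{N,2}>t)\to F(t)^2,$$

so the variance of $F_N(t)$ tends to zero. $\square$

We return to Theorem 3 and bound the integrands. By (4), we can choose $r>m\alpha/q$ with $M_r(f)<\infty$. Put

$$\theta=\frac{r}{m+r}\in(\alpha,1)\qquad\text{and}\qquad S_N=\frac1N\sum_{i=1}^N\|X_i\|^r.$$

Define $\delta$ by $NV_m(2\delta)^m=t$. Then $\xi_{N,i}>t$ implies $\rho_i>2\delta$, so Lemma 1 gives

$$F_N(t)\le\frac{1+2^mk}{N}\,(NS_N)^{1-\theta}\left(\frac{2^mV_mN}{t}\right)^{\theta}=c\,S_N^{1-\theta}\,t^{-\theta}, \tag{8}$$

where $c=(1+2^mk)(2^mV_m)^\theta$. We also have $F_N(t)\le1$. Since $\theta>\alpha$, for every $A>0$,

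$$\int_0^\infty\min\{1,At^{-\theta}\}\,\alpha t^{\alpha-1}\,dt=\frac{\theta}{\theta-\alpha}\,A^{\alpha/\theta}<\infty. \tag{9}$$

*Statement 1.* Let $h(t)=\min\{1,\,cM_r(f)^{1-\theta}t^{-\theta}\}$. By (8) and Jensen's inequality, $\mathbb{E}F_N(t)\le h(t)$, and so $F(t)\le h(t)$ by Lemma 6. Thus $G_q(f)<\infty$ by (7) and (9). Moreover, $\mathbb{E}|F_N(t)-F(t)|$ is at most $2h(t)$ and tends to zero by Lemma 6. Dominated convergence yields

$$\mathbb{E}\big|\hat G_N-G_q(f)\big|\le\gamma\int_0^\infty\mathbb{E}\big|F_N(t)-F(t)\big|\,\alpha t^{\alpha-1}\,dt\to0.$$

*Statement 2.* Suppose that $M_{pm\alpha}(f)<\infty$. Replacing $r$ by $\max\{r,pm\alpha\}$, we may assume that $r\ge pm\alpha$. Since $(1-\theta)/\theta=m/r$, relations (7), (8) and (9) give

$$\hat G_N^{\,p}\le c'S_N^{\,pm\alpha/r}\le c'(1+S_N), \tag{10}$$

with a constant $c'$ independent of $N$. The variables $S_N$ are averages of independent copies of an integrable variable, so they are uniformly integrable. By (10), so are the variables $\hat G_N^{\,p}$. Statement 1 gives $\hat G_N\to G_q(f)$ in probability, and convergence in $L^p$ follows.

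The converse is not needed for Remark 4, and follows an argument of Devroye and Györfi (2021) for Shannon entropy. Choose $R$ with $\mathbb{P}(\|X\|\le R)>0$. If $\|X_1\|\ge2R$ and $X_2,\dots,X_N\in\mathcal{B}(0,R)$, then $\rho_1\ge\|X_1\|/2$. Keeping only the first term of (3), we obtain

$$\mathbb{E}\,\hat G_N^{\,p}\ge c_N\,\mathbb{E}\big[\|X\|^{pm\alpha}\,\mathbf{1}\{\|X\|\ge2R\}\big]$$

for some $c_N>0$. If $M_{pm\alpha}(f)=\infty$, this is infinite for every $N>k$, so convergence in $L^p$ fails. $\square$

## 4 Application to hypothesis tests

To test for the Student distribution on $\mathbb{R}^m$ with $\nu>2$ degrees of freedom, Çadirci *et al.* (2025) take $q=1-2/(\nu+m)$ and compare $\hat H_{N,k,q}$ with the entropy of the Student distribution fitted to the sample covariance matrix. For this value of $q$, Theorem 3 has the following consequence.

**Corollary 7.** Let $\nu>2$, $q=1-2/(\nu+m)$ and $k\ge1$.

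1. If $M_2(f)<\infty$, then $\hat H_{N,k,q}\to H_q(f)$ in probability.

2. If $f$ is a Student density with $\nu$ degrees of freedom, then $\hat G_{N,k,q}\to G_q(f)$ in $L^2$ if and only if $\nu(\nu+m)>4m$.

*Proof.* Here $m(1-q)/q=2m/(\nu+m-2)<2$, so (4) holds whenever $M_2(f)<\infty$. The first claim follows from Theorem 3, because $0<G_q(f)<\infty$. For the Student density, $M_r(f)<\infty$ if and only if $r<\nu$. Since $2m(1-q)=4m/(\nu+m)$, the second claim is the case $p=2$ of Theorem 3. $\square$

In this setting, condition (5) is equivalent to $\nu>4$. Corollary 7 also covers the cases $\nu\in\{3,4\}$ with $m\in\{1,2,3\}$, which appear in the simulations of Çadirci *et al.* (2025).

## 5 Conclusion

For $0<q<1$, consistency of the nearest neighbour estimator follows by dominated convergence from a Poisson limit and the packing inequality (2). Because that inequality holds for every configuration of points, it bounds the estimator itself by a power of a sample moment. No second moment of an individual summand is needed, which is why condition (5) can be weakened. The boundary case $r_c(f)=m(1-q)/q$ lies outside the earlier theorems and is not treated here.
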